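# A Short Proof of Super Policy Identification in Confounded Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super policy chooses each action after seeing the recommendations of an agent who has unrecorded information. Wang, Shi and Qi (2025, Theorem 3.1) showed that its value in a sequential problem can be recovered from confounded offline data by solving integral equations for $Q$-bridge functions. We give a short proof of this theorem. One identity describes all solutions of the equations. A solution is then obtained by applying the theorem's bridge hypothesis to policies altered at a single time. The proof needs no compact operators, singular value expansions, Picard condition or second completeness condition. It also gives necessary and sufficient conditions for the backward recursion to succeed.

## 1 Introduction

People who make repeated decisions often act on information that is never recorded. Their actions confound the resulting data, but also reveal part of what they knew. Wang, Shi and Qi (2025), henceforth WSQ, make use of this by treating the behavior agent's recommendations as inputs to a new policy. Their central result, Theorem 3.1, identifies the value of such a policy from proxy variables, and their sequential learning algorithm is built on it. This paper proves that theorem by an elementary argument.

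### 1.1 Motivating Examples

**Overriding a Clinician.** Suppose a clinician recommends a drug on Monday, an algorithm substitutes another, and the clinician makes a new recommendation on Tuesday. The patient's condition now depends on the drug given, while the algorithm may also remember the drug recommended. In the offline records these two always agree. An identification argument has to separate them without observing the patient's full condition.

**A Finite Model.** Suppose the latent state is binary and the action proxy takes three values. The usual spectral construction of a bridge assumes that conditional expectation given the reward proxy is injective on functions of the action proxy. That fails here, because the map factors through the two-dimensional space of functions of the latent state. Yet a bridge exists whenever the reward proxy is informative about that state (compare Kallus et al., 2021).

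**Summary.** A proof must keep track of two action sequences, but it should not need spectral theory to do so.

### 1.2 Contribution: Identification from One Identity

We make three contributions. First, we show that the observed equations form a triangular homogeneous system in one unknown: the difference between the latent conditional mean of a candidate bridge and the true $Q$-function. This describes every solution and gives the value formula.

Second, we remove the operator theory from the existence argument. The theorem assumes that every policy has bridge functions. This constrains only their average over the policy's actions, so they need not solve the observed equations. We assemble a solution from the bridges of policies that force one action at one time.

Third, we show that bridge existence and the instances of completeness that we use are also necessary. The estimation and regret results of WSQ are outside our scope.

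### 1.3 Related Work

Superoptimal regimes are due to Stensrud et al. (2024); see Laurendeau et al. (2026) for recent sequential work. Policies that depend on a history of recommended, or "natural", treatments go back to Richardson and Robins (2013). Holding that history fixed as a parameter is already part of the equations of WSQ. Díaz et al. (2026, Proposition 1) use the same device without hidden confounding, and our recursion (1) is the latent-state form of theirs.

Miao, Geng and Tchetgen Tchetgen (2018) construct bridge functions by Picard's theorem. The closest sequential results, Miao, Qi and Zhang (2022, Theorem 4.1) and Hong et al. (2024, Appendix B.1), follow this route. They impose a Hilbert–Schmidt condition, take a singular system, and solve each equation under summability and completeness conditions.

The arguments closest to ours are those of Kallus et al. (2021) for one decision and Shi et al. (2022, Section 4.1) for stationary POMDPs. They show that latent bridges solve the observed equations and that completeness allows one to go back. We owe this idea to them. Their bridge conditions are imposed separately for each action, and their policies do not use recommendations, so their results do not cover the present theorem. Our identity is a proxy version of the familiar Bellman error decomposition, and one-step deviations are standard in dynamic programming. Our contribution is to show that these two devices suffice here.

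The theorem of WSQ also invokes completeness and regularity conditions from their supplement, which we have not been able to consult. We use the sequential form of the completeness condition in their main text, and our comparison of methods refers to the papers above. Theorem 3.2 shows that our proof applies under any version of those conditions that makes the backward recursion valid.

## 2 Super Policies for Sequential Decision Making

In this section, we recall the model. The horizon is $T$, the action set $\mathcal A$ is finite, and rewards are bounded. At time $t$, the feature $O_t$ is observed and $U_t$ is latent. Let $Z_t$ consist of $O_{1:t}$ and the actions *executed* before time $t$, and put $X_t=(U_{1:t},Z_t)$. The law of $X_1$ is fixed. Under a policy $\nu$, step $t$ proceeds as follows.

1. The behavior agent recommends $A_t\sim\pi^b_t(\cdot\mid X_t)$.
2. The action $A_t^\nu\sim\nu_t(\cdot\mid Z_t,A_{1:t})$ is executed.
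3. A reward $R_t$ with mean $r_t(X_t,A_t^\nu)$ is received, and the history is extended to $X_{t+1}\sim\mathcal P_t(\cdot\mid X_t,A_t^\nu)$.

The class $\Omega$ contains all sequences of such rules $\nu_t$. The offline data arise when $A^\nu_t=A_t$, with the same $r_t$ and $\mathcal P_t$; this is the consistency assumption. Expectations and almost sure statements refer to the offline law unless stated otherwise.

Fix $\nu\in\Omega$. Let $Q_t(x,b,a)$ be the expected reward from time $t$ onward when the history is $x$, the recommendations so far are $b\in\mathcal A^t$, the action $a$ is executed, and $\nu$ is followed afterward. That is, $Q_T(x,b,a)=r_T(x,a)$, and for $t<T$,

$$
Q_t(x,b,a)=r_t(x,a)+\int\sum_{c,a'\in\mathcal A}\pi^b_{t+1}(c\mid x')\,\nu_{t+1}(a'\mid z',(b,c))\,Q_{t+1}(x',(b,c),a')\,\mathcal P_t(dx'\mid x,a),
\tag{1}
$$

where $z'$ is the observed part of $x'$. Thus $Q_t$ is bounded and depends on $\nu$ only through $\nu_{t+1},\dots,\nu_T$. The value of $\nu$ is

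$$
\mathcal V(\nu)=\mathbb E\Big[\sum_a\nu_1(a\mid O_1,A_1)\,Q_1(X_1,A_1,a)\Big].
\tag{2}
$$

The class $\Omega$ contains the policy that follows every recommendation and all policies that ignore them. A maximizer of $\mathcal V$ over $\Omega$ is therefore at least as good as each of these, which is the super-optimality in Theorem 2.1 of WSQ. We next express (2) through observed quantities.

## 3 Causal Identification via $Q$-bridge Functions

### 3.1 Assumptions and the Identification Theorem

The data include reward proxies $W_t$ and an observation $O_0$ collected before the process starts. Since the behavior agent acts on $X_t$ alone, $A_t$ has law $\pi^b_t(\cdot\mid X_t)$ given $(X_t,O_0)$.

**Assumption 1 (Proxies).** For $1\le t\le T$, with $X_{T+1}$ omitted,

$$
\text{(a)}\ \ W_t\perp\!\!\!\perp A_t\mid X_t,\qquad\qquad
\text{(b)}\ \ (R_t,W_t,X_{t+1})\perp\!\!\!\perp O_0\mid X_t,A_t .
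$$

These conditions come from Assumptions 4 and 7 of WSQ. The latter is printed for $t\le T-1$, and we read it as covering $(R_T,W_T)$ as well. Section S3 shows that the theorem is false if the last step is left unrestricted.

**Assumption 2 (Positivity and Completeness).** For every $t$ and $a$:

(a) $\Pr(A_t=a\mid Z_t,O_0)>0$ almost surely.

(b) If $g(X_t)$ is square-integrable and $\mathbb E[g(X_t)\mid Z_t,O_0,A_t=a]=0$ almost surely, then $g(X_t)=0$ almost surely.

Part (a) is their Assumption 6(b). Part (b) is their Assumption 3(a), with histories in place of states.

By a *family* $q$ we mean integrable random variables $q_t(b,a)=q_t(W_t,Z_t,b,a)$, indexed by $t\le T$, $b\in\mathcal A^t$ and $a\in\mathcal A$, with $q_T$ not depending on $b$. Write

$$
\bar q_t(b,a)=\mathbb E[q_t(b,a)\mid X_t],\qquad Q_t(b,a)=Q_t(X_t,b,a).
$$

When random actions are substituted for $b$ or $a$, this is done after taking the conditional expectation.

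Call a function $f(W_t,Z_t)$ *admissible* if it is integrable and $\bar f=\mathbb E[f\mid X_t]$ is square-integrable. A family is admissible if all its members are. In particular, every square-integrable family is admissible.

**Assumption 3 (Bridges).** Every $\nu\in\Omega$ has a family of *$Q$-bridge functions*, that is, a family satisfying

$$
\sum_a\nu_t(a\mid Z_t,b)\,\bar q_t(b,a)=\sum_a\nu_t(a\mid Z_t,b)\,Q_t(b,a)
\quad\text{a.s., for all }t,b.
\tag{3}
$$

The right side is the expected remaining reward under $\nu$, given the history and the recommendations $b$. So this is Assumption 5 of WSQ, one of the stated hypotheses of their theorem.

For any array of random variables $h_t(b,a)$, define

$$
\Delta_th(b)=h_t(b,A_t)-\sum_a\nu_{t+1}\big(a\mid Z_{t+1},(b,A_{t+1})\big)\,h_{t+1}\big((b,A_{t+1}),a\big),
$$

with the sum omitted when $t=T$. The integral equation of WSQ at time $t$ is then

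$$
\mathbb E\big[\Delta_tq(b)-R_t\mid Z_t,O_0,A_t\big]=0\qquad\text{for all }b\in\mathcal A^t.
\tag{4}
$$

It involves only observed variables. We can now state their theorem, together with a description of all solutions.

**Theorem 3.1.** Suppose Assumptions 1 and 2 hold, and let $\nu\in\Omega$.

(i) An admissible family $q$ solves (4) for all $t$ if and only if $\bar q_t(b,a)=Q_t(b,a)$ almost surely for all $t,b,a$. Every such solution is a family of $Q$-bridge functions, and

$$
\mathcal V(\nu)=\mathbb E\Big[\sum_a q_1(W_1,O_1,A_1,a)\,\nu_1(a\mid O_1,A_1)\Big].
\tag{5}
$$

(ii) If Assumption 3 also holds, then (4) can be solved successively for $t=T,\dots,1$, whichever admissible solution is chosen at each step. Square-integrable solutions exist if the bridges in Assumption 3 are square-integrable.

The proof is in Section S1. Its main point is that the left side of (4) sees $q$ only through $\bar q-Q$.

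### 3.2 When does the backward recursion succeed?

We say that the recursion *succeeds* for $\nu$ if, whichever admissible solutions are chosen along the way, it can be continued to $t=1$ and produces a family of $Q$-bridge functions.

**Theorem 3.2.** Suppose Assumptions 1 and 2(a) hold. The recursion succeeds for every $\nu\in\Omega$ if and only if Assumption 3 holds and Assumption 2(b) holds for the functions $g=\bar f$ with $f(W_t,Z_t)$ admissible. In that case, all conclusions of Theorem 3.1 hold.

Consequently, any completeness and regularity conditions that make the recursion succeed imply the hypotheses that our proof uses. No generality is lost by omitting the spectral conditions.

## 4 Conclusion

We have derived the sequential identification of super policies from the Bellman equation, the tower property and one completeness condition. Recommendations enter as a fixed index, and one-step deviations supply solutions of the observed equations. The existence step requires bridges for these deviations, as the theorem of WSQ provides. It would be interesting to know what can be identified when only the target policy is assumed to have a bridge.

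## Supplementary Material

### S1 Proof of Theorem 3.1

Write $\mathbb E_t=\mathbb E[\,\cdot\mid Z_t,O_0,A_t]$. For an admissible family $q$, put $e=\bar q-Q$.

**The identity.** We claim that

$$
\mathbb E_t\big[\Delta_tq(b)-R_t\big]=\mathbb E_t\big[\Delta_te(b)\big].
\tag{6}
$$

By linearity, the two integrands differ by

$$
\Delta_t(q-\bar q)(b)+\big\{\Delta_tQ(b)-R_t\big\}.
$$

Parts (a) and (b) of Assumption 1 together give $W_s\perp\!\!\!\perp(A_s,O_0)\mid X_s$. Hence each entry of $q_s-\bar q_s$ has mean zero given $(X_s,A_s,O_0)$. The first term is a finite sum of such entries, with $s\in\{t,t+1\}$, each multiplied by a bounded function of $(X_s,A_s)$. Since $(X_s,A_s,O_0)$ determines $(Z_t,O_0,A_t)$, this term vanishes under $\mathbb E_t$.

Given $(X_t,A_t,O_0)$, Assumption 1(b) shows that $R_t$ has mean $r_t(X_t,A_t)$. For $t<T$, it also shows that $(X_{t+1},A_{t+1})$ has law $\mathcal P_t(dx'\mid X_t,A_t)\,\pi^b_{t+1}(c\mid x')$. So the term in braces has conditional mean zero by the definition (1) of $Q_t$. This proves (6).

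**Part (i).** Suppose $t=T$ or $e_{t+1}=0$. Then $\Delta_te(b)=e_t(b,A_t)$, so (6) and Assumption 2 give

$$
\text{(4) holds at time }t
\iff \mathbb E[e_t(b,a)\mid Z_t,O_0,A_t=a]=0\ \text{ for all }b,a
\iff e_t=0.
\tag{7}
$$

By backward induction, $q$ solves all the equations exactly when $\bar q=Q$. Averaging this equality over $\nu_t$ gives (3). Since $W_1\perp\!\!\!\perp A_1\mid X_1$, conditioning on $(X_1,A_1)$ replaces $q_1$ by $\bar q_1=Q_1$ on the right side of (5). The result is (2).

**Part (ii).** Fix $t$ and $a$. Let $\nu'\in\Omega$ execute $a$ at time $t$ and agree with $\nu$ at all other times, and let $q'$ be its bridge family from Assumption 3. The policies $\nu$ and $\nu'$ have the same $Q_t$. So (3) for $\nu'$ at time $t$ reads

$$
\bar q'_t(b,a)=Q_t(b,a)\qquad\text{for all }b.
$$

Set $q^\circ_t(b,a)=q'_t(b,a)$. Doing this for each pair $(t,a)$ gives a family with $\bar q^\circ=Q$. It is admissible because $Q$ is bounded, and it is square-integrable if the families $q'$ are.

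By (7), $q^\circ_T$ solves the equation at time $T$. For $t<T$, any admissible solutions chosen at times $T,\dots,t+1$ have $e_{t+1}=0$, and then $q_t^\circ$ solves the equation at time $t$. $\square$

### S2 Proof of Theorem 3.2

*Sufficiency.* Neither (6) nor the construction of $q^\circ$ uses completeness. Since $Q=\bar q^\circ$, we have $e_t(b,a)=\bar f$ for the admissible function $f=q_t(b,a)-q_t^\circ(b,a)$. These are the only functions to which (7) applies completeness, so Section S1 goes through unchanged.

*Necessity.* Success for every $\nu$ gives Assumption 3. Let $f(W_t,Z_t)$ be admissible with $\mathbb E[\bar f\mid Z_t,O_0,A_t=a]=0$. Let $\nu$ always execute $a$, and run the recursion down to time $t$. By (6), adding $f$ to $q_t(b,a)$ for every $b$ gives another admissible solution at time $t$. Both choices extend to families of $Q$-bridge functions. Hence (3) gives

$$
\bar q_t(b,a)=Q_t(b,a)=\bar q_t(b,a)+\bar f,
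$$

and $\bar f=0$. $\square$

### S3 Discussion of the Assumptions

The proofs above do not depend on this section.

**The last step of Assumption 1(b).** Fix any $T\ge1$ and let $\mathcal A=\{-1,1\}$. Let $U_t=U$ be a single uniform sign, and let $O_1,\dots,O_T$ be constant. Given $U$, let $O_0,W_1,\dots,W_T,A_T$ be independent signs, each equal to $U$ with probability $3/4$. Earlier recommendations are independent fair signs. Put $R_t=0$ for $t<T$ and $R_T=O_0$.

Then $Q_t=U/2$, every policy has value $0$, and $q_t=W_t$ is a bridge family for every policy. Assumptions 1–3 hold except for 1(b) at $t=T$. The conditional expectation operators between the two proxies are also invertible.

Now let $\nu$ always execute $1$. Given $A_T=1$, the mean of $W_T$ is $2/5$ when $O_0=1$ and $0$ when $O_0=-1$. So (4) forces $q_T(b,1)=5W_T-1$, and then $q_t(b,a)=5W_t-1$ for $t<T$. Formula (5) returns $-1$ instead of $0$.

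**Null sets.** Under Assumption 2, the equalities $\bar q_t=Q_t$ also hold almost surely under every policy. Indeed, Assumption 2(b) with $g=\mathbf 1\{\pi_t^b(a\mid X_t)=0\}$ shows that $\pi^b_t(a\mid X_t)>0$ almost surely. Suppose the law of $X_t$ under $\nu$ is absolutely continuous with respect to its offline law, as it is for $t=1$. Then the same holds for $(X_t,A_t^\nu)$, and, after applying $\mathcal P_t$, for $X_{t+1}$.

**Bridges from regularity conditions.** WSQ remark that bridge existence can itself be deduced from completeness and regularity conditions. Theorem 3.1(i) covers this as well, because it does not use Assumption 3: any admissible solution of (4) is a bridge family, however it was obtained.

The usual construction is Picard's (Kress, 1989, Theorem 15.18). Fix $t$ and $b$, and condition on $(Z_t,A_t)=(z,a)$. Equation (4) becomes $Kf=m$, where $Kf=\mathbb E[f(W_t)\mid O_0]$ and $m$ is the conditional mean of the reward plus the continuation term. Suppose $m$ is square-integrable, $K$ has a singular system $(\lambda_j,\varphi_j,\psi_j)$, and $K^*$ is injective, so that $(\psi_j)$ is an orthonormal basis. If $\sum_j\lambda_j^{-2}\langle m,\psi_j\rangle^2<\infty$, then $f=\sum_j\lambda_j^{-1}\langle m,\psi_j\rangle\varphi_j$ converges and satisfies $Kf=m$. Regularity conditions under which these solutions form an admissible family for each $\nu$ therefore imply Assumption 3.

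## References

Díaz, I., N. T. Williams, P. Morzywołek, and K. E. Rudolph (2026). Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167.

Hong, M., Z. Qi, and Y. Xu (2024). A policy gradient method for confounded POMDPs. *ICLR*. arXiv:2305.17083.

Kallus, N., X. Mao, M. Uehara, and Z. Zhang (2021, revised). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Kress, R. (1989). *Linear Integral Equations*. Springer.

Laurendeau, J. D., L. Sarvet, and M. J. Stensrud (2026). Optimal sequential decision-making with initiation regimes. arXiv:2609.29844.

Miao, R., Z. Qi, and X. Zhang (2022). Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. *NeurIPS*. arXiv:2209.10064.

Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika 105*(4), 987–993.

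Richardson, T. S. and J. M. Robins (2013). Single world intervention graphs (SWIGs): A unification of the counterfactual and graphical approaches to causality. Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Shi, C., M. Uehara, J. Huang, and N. Jiang (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*. arXiv:2111.06784.

Stensrud, M. J., J. D. Laurendeau, and A. L. Sarvet (2024). Optimal regimes for algorithm-assisted human decision-making. *Biometrika 111*(4).

Wang, J., C. Shi, and Z. Qi (2025). Blessing from human-AI interaction: Super policy learning in confounded environments. *Journal of the American Statistical Association*. doi:10.1080/01621459.2025.2574706. arXiv:2209.15448.
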